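# A Short Proof of the Finite Element Error Estimate for Parabolic Optimal Control Problems with Pointwise Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained distributed control of the heat equation on a convex polygon or polyhedron, with the state observed at finitely many interior points and finitely many times. For the DG(0)-CG(1) method on quasi-uniform meshes with variational discretization of the control, Liang, Gong and Xie bounded the $L^2$ errors of the control and the state by $C|\ln h|\,|\ln (T/k)|^{3/4}(k^{1/2}+h)$. We give a short proof that uses only $L^2$ regularity theory and textbook finite element estimates. First, we show that the control bounds allow one to discard small balls around the observation points. Second, we estimate the observation error caused by sources outside these balls by an energy argument. The proof allows arbitrary time steps and gives the bound $C(1+|\ln h|)^{1/2}(k^{1/2}+h)$. The logarithm disappears in two dimensions, and also when only time observations are present.

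## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polygon or polyhedron, let $\omega\subseteq\Omega$ be a subdomain, and put $I=(0,T)$. A control $u\in U:=L^2(I\times\omega)$ determines the state $y=y(u)$ through

$$\partial_ty-\Delta y=\mathcal Bu\ \text{ in } I\times\Omega,\qquad y=0\ \text{ on } I\times\partial\Omega,\qquad y(0)=0, \tag{1.1}$$

where $\mathcal B$ is extension by zero (the identity if $\omega=\Omega$). For real numbers $u_a<u_b$, the admissible set is

$$U_{ad}:=\{u\in U:\ u_a\le u\le u_b\ \text{a.e. in } I\times\omega\}.$$

Fix points $x^1,\dots,x^{N_1}\in\Omega$, times $t^1,\dots,t^{N_2}\in I$ and $t^{N_2+1}=T$, and targets $y^i_{d_S}\in L^2(I)$, $y^j_{d_T}\in L^2(\Omega)$. For $\alpha>0$ and $\beta\in[1,2]$, the cost functional is

$$\mathcal J_\beta(y,u)=\frac{2-\beta}2\sum_{i=1}^{N_1}\|y(\cdot,x^i)-y^i_{d_S}\|^2_{L^2(I)}+\frac{\beta-1}2\sum_{j=1}^{N_2+1}\|y(t^j)-y^j_{d_T}\|^2_{L^2(\Omega)}+\frac\alpha2\|u\|_U^2 .$$

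We consider the problem

$$\min\ \mathcal J_\beta(y(u),u),\qquad u\in U_{ad}. \tag{1.2}$$

Liang, Gong and Xie [13] discretized the state by piecewise constants in time and continuous piecewise linears in space, and treated the control by variational discretization [8]. Their main result [13, Theorem 5.1] compares the optimal pair $(\bar y,\bar u)$ with its discrete counterpart. For a quasi-uniform mesh of small size $h$ and a time grid of maximal step $k$, it reads

$$\|\bar u-\bar u_{kh}\|_{U}+\|\bar y-\bar y_{kh}\|_{L^2(I\times\Omega)}\le C|\ln h|\Big|\ln\frac Tk\Big|^{3/4}(k^{1/2}+h). \tag{1.3}$$

The time grid there satisfies $k\le\frac14\min\{T,1\}$ and two conditions on the variation of the steps.

The proof in [13] constructs two adjoint states with measure data and estimates their errors in norms of $L^1$ type. It uses local maximal $L^s$ regularity as $s\to\infty$, the $L^\infty(I,L^2(\Omega))$ estimate of Meidner, Rannacher and Vexler [14], and the interior pointwise estimates of Leykekhman and Vexler [9, 10]. In three dimensions, estimates of the last kind rest on elliptic maximum-norm theory, weighted resolvent bounds and discrete maximal parabolic regularity (cf. [10, 11]). For elliptic problems with pointwise tracking we refer to [1, 3, 4, 19]. The three-dimensional rate $h|\ln h|$ in [1] also relies on interior maximum-norm estimates, namely those of [20].

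Our aim is to prove (1.3) without any of these tools. On quasi-uniform meshes and arbitrary time grids we show that

$$\|\bar u-\bar u_{kh}\|_{U}+\|\bar y-\bar y_{kh}\|_{L^2(I\times\Omega)}\le C(1+|\ln h|)^{1/2}(k^{1/2}+h), \tag{1.4}$$

with no logarithm if $n=2$ or $\beta=2$. These two cases follow from the basic $L^2$ error estimate by interpolation.

For point observations in three dimensions we remove a ball of radius $\delta$ around each $x^i$. The controls are bounded, so the balls contribute $O(\delta^{3/2})$ to the error. A source of unit $L^2$ norm outside the balls is observed with error $O((1+|\ln h|)(k+h^2)\delta^{-3/2})$. Balancing the two terms gives (1.4). The second bound comes from applying the ordinary $L^2$ stability estimate to a weighted multiple of one discrete adjoint solution.

Several ingredients are known. The weight goes back to Natterer [16] and Nitsche [17], and superapproximation to Nitsche and Schatz [18]. The reduction of a pointwise parabolic error to a weighted bound for a discrete adjoint solution follows [9, 10], and the powers of the weight that we use also occur in [11, Section 4.2]. The unweighted stability and $L^2$ error estimates are those of [15], and estimates dual to the rest of Lemma 5.1 appear in [6] under a coupling of $k$ and $h$. We reprove what we need of these. Fixed balls around the observation points are used in [1], and elliptic estimates with explicit dependence on the distance to a singular source appear in [12, 20]. The simplification comes from Lemma 3.1 and from the direct proof of Proposition 5.1.

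In [13], $\mathcal B$ is introduced as a bounded operator, but the optimality system and the error analysis use extension by zero, as we do. Remark 5.1 covers more general operators. Remark 5.2 shows that boundedness of $\mathcal B$ alone does not suffice for (1.3) when $n=3$.

Section 2 collects the regularity facts. Section 3 contains the perturbation lemma for the control problem, and Section 4 the discretization and its stability. The error estimates are proved in Section 5.

## 2. Preliminaries

We write $(\cdot,\cdot)$, $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $(\cdot,\cdot)_I$, $\|\cdot\|_I$ for those of $L^2(I\times\Omega)$. For $A\subset\Omega$, the $L^2$ norms over $A$ and $I\times A$ are $\|\cdot\|_A$ and $\|\cdot\|_{I\times A}$. The symbol $x^0$ stands for any one of the observation points, and

$$K_\rho:=\{x\in\Omega:|x-x^0|<\rho\},\qquad \rho_0:=2\operatorname{diam}\Omega+T^{1/2}.$$

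Constants $C$ depend only on the data of (1.2) and on the mesh regularity constants.

Since $\Omega$ is convex, every $\psi\in H^1_0(\Omega)$ with $\Delta\psi\in L^2(\Omega)$ satisfies $\|\psi\|_{H^2(\Omega)}\le C\|\Delta\psi\|$ (cf. [7]). Hence, for $f\in L^2(I\times\Omega)$, the solution of

$$\partial_ty-\Delta y=f\ \text{ in } I\times\Omega,\qquad y=0\ \text{ on } I\times\partial\Omega,\qquad y(0)=0 \tag{2.1}$$

lies in $H^1(I,L^2(\Omega))\cap L^2(I,H^2(\Omega)\cap H_0^1(\Omega))$, and (cf. [5])

$$\|y\|_I+\|F\|_I\le C\|f\|_I,\qquad F:=\big(|\partial_ty|^2+|\nabla^2y|^2\big)^{1/2}. \tag{2.2}$$

The embedding of $H^2$ into the continuous functions gives

$$|\psi(x^0)|\le C\big(\rho^{-n/2}\|\psi\|_{K_\rho}+\rho^{2-n/2}\|\nabla^2\psi\|_{K_\rho}\big),\qquad \psi\in H^2(K_\rho),\quad 0<\rho\le\rho_0. \tag{2.3}$$

This follows by scaling for $\rho\le\operatorname{dist}(x^0,\partial\Omega)$, and the larger radii are comparable to that distance. The same inequality holds on a shape regular closed simplex of diameter comparable to $\rho$ that contains $x^0$.

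The only local regularity result we need is the following.

**Lemma 2.1.** *Let $0<\delta\le\operatorname{dist}(x^0,\partial\Omega)$, and let $f\in L^2(I\times\Omega)$ vanish on $I\times K_\delta$. Then*

$$\|F(\cdot,x)\|_{L^2(I)}\le C\delta^{-n/2}\|f\|_I,\qquad\forall x\in K_{\delta/2}.$$

*Proof.* Extended by zero to $t<0$, the function $y$ solves the homogeneous heat equation in $(-\infty,T)\times K_\delta$, so it is smooth there. Let $q$ be $\partial_ty$ or an entry of $\nabla^2y$. For $T'<T$ put $\mu(x)=\int_0^{T'}q(t,x)^2dt$. Since $\Delta q=\partial_tq$ and $q(0,\cdot)=0$ in $K_\delta$,

$$\Delta\mu=2\int_0^{T'}|\nabla q|^2dt+q(T',\cdot)^2\ge0\quad\text{in }K_\delta .$$

Thus $\mu(x)$ is at most the mean of $\mu$ over the ball of radius $\delta/2$ about $x$, which is at most $C\delta^{-n}\|q\|_I^2$. Let $T'\to T$ and use (2.2). $\square$

## 3. Optimal control problems

Let $Y=L^2(I)^{N_1}\times L^2(\Omega)^{N_2+1}$ and

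$$\mathcal Cy:=\Big(\big(\sqrt{2-\beta}\;y(\cdot,x^i)\big)_i,\ \big(\sqrt{\beta-1}\;y(t^j)\big)_j\Big)\in Y.$$

Let $d\in Y$ be the vector of targets multiplied by the same factors. By (2.2) and (2.3), $Gu:=\mathcal Cy(u)$ defines a bounded linear operator $G:U\to Y$. Problem (1.2) becomes

$$\min_{u\in U_{ad}}\ \frac12\|Gu-d\|_Y^2+\frac\alpha2\|u\|_U^2. \tag{3.1}$$

This strongly convex problem has a unique solution $\bar u$, characterized by

$$(G\bar u-d,G(v-\bar u))_Y+\alpha(\bar u,v-\bar u)_U\ge0,\qquad\forall v\in U_{ad}. \tag{3.2}$$

The next lemma shows that $G$ has to be approximated well only on controls that vanish on a set of small measure.

**Lemma 3.1.** *Let $\tilde G:U\to Y$ be bounded and linear, and let $\tilde u$ solve (3.1) with $\tilde G$ in place of $G$. Suppose that a measurable set $K\subset\Omega$ and a number $\kappa\ge0$ satisfy*

$$\|(G-\tilde G)v\|_Y\le\kappa\|v\|_U\quad\text{for all } v\in U \text{ that vanish on } I\times(K\cap\omega).$$

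*Then $\|\bar u-\tilde u\|_U\le C(\kappa+|K|^{1/2})$, where $C$ depends only on the data and on an upper bound for $\|\tilde G\|$.*

*Proof.* For $v\in U$ write $v''=v\mathbf 1_K$ and $v'=v-v''$. Put $e=\bar u-\tilde u$. The functions $\bar u-e'$ and $\tilde u+e'$ are admissible, because at each point they equal $\bar u$ or $\tilde u$. Insert the first into (3.2) and the second into the corresponding inequality for $\tilde u$, and add. With $\bar r=G\bar u-d$ this gives

$$\alpha\|e'\|_U^2\le(\tilde G\tilde u-G\bar u,\tilde Ge')_Y-(\bar r,(G-\tilde G)e')_Y .$$

Now $\tilde G\tilde u-G\bar u=-\tilde Ge'-q$, where $q=\tilde Ge''+(G-\tilde G)\bar u$. Therefore

$$\alpha\|e'\|_U^2\le\tfrac14\|q\|_Y^2+\|\bar r\|_Y\|(G-\tilde G)e'\|_Y. \tag{3.3}$$

The control bounds give $\|e''\|_U+\|\bar u''\|_U\le C|K|^{1/2}$. Splitting $\bar u=\bar u'+\bar u''$, we find $\|q\|_Y\le C(\kappa+|K|^{1/2})$. The last term of (3.3) is at most $C\kappa\|e'\|_U$, and Young's inequality finishes the proof. $\square$

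## 4. Finite element discretization for the control problem

Let $\mathscr T_h$ be a conforming, shape regular and quasi-uniform simplicial mesh of $\Omega$ with maximal diameter $h$. Let $\tau_0$ be a closed element containing $x^0$. Denote by $V_h\subset H^1_0(\Omega)$ the space of continuous piecewise linear functions, by $\pi_h$ the nodal interpolation, and by $R_h$ the Ritz projection onto $V_h$. Define $A_h:V_h\to V_h$ by $(A_hv,\phi)=(\nabla v,\nabla\phi)$ for all $\phi\in V_h$. We use three textbook estimates (cf. [2]), in which $\tau\in\mathscr T_h$:

$$\|\psi-\pi_h\psi\|_\tau+h\|\nabla(\psi-\pi_h\psi)\|_\tau\le Ch^2\|\nabla^2\psi\|_\tau,\qquad\psi\in H^2(\tau), \tag{4.1}$$

$$h\|\nabla v\|_\tau+h^{n/2}\|v\|_{L^\infty(\tau)}\le C\|v\|_\tau,\qquad v\in V_h, \tag{4.2}$$

$$\|\psi-R_h\psi\|\le Ch^s\|\psi\|_{H^s(\Omega)},\qquad\psi\in H^s(\Omega)\cap H^1_0(\Omega),\quad s=1,2. \tag{4.3}$$

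Let $0=t_0<\dots<t_M=T$ be any partition, with $I_m=(t_{m-1},t_m]$, $k_m=t_m-t_{m-1}$ and $k=\max k_m$. Let $X_k$ and $X_{kh}$ consist of the functions that are constant in time on each $I_m$, with values in $H^1_0(\Omega)$ and $V_h$ respectively. For a function with value $v_m\in L^2(\Omega)$ on $I_m$, put $v_0=v_{M+1}=0$ and

$$(Dv)_m=\frac{v_m-v_{m-1}}{k_m},\qquad (D^*v)_m=\frac{v_m-v_{m+1}}{k_m}.$$

Summation by parts gives $(Dv,\phi)_I=(v,D^*\phi)_I$. The DG(0) bilinear form on $X_k$ is

$$B(v,\phi):=(Dv,\phi)_I+(\nabla v,\nabla\phi)_I=(v,D^*\phi)_I+(\nabla v,\nabla\phi)_I .$$

Every symmetric nonnegative bilinear form $b$ satisfies $2b(p-q,p)\ge b(p,p)-b(q,q)$. Summing over the time steps, we obtain

$$\int_Ib(Dv,v)\,dt\ge0,\qquad\int_Ib(D^*v,v)\,dt\ge0,\qquad\max_m\|v_m\|^2\le2\|Dv\|_I\|v\|_I. \tag{4.4}$$

In particular $B(v,v)\ge\|\nabla v\|_I^2$. So the DG(0)-CG(1) approximation $y_{kh}\in X_{kh}$ of (2.1) is uniquely determined by

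$$B(y_{kh},\phi)=(f,\phi)_I,\qquad\forall\phi\in X_{kh}, \tag{4.5}$$

and the transposed problem is uniquely solvable too.

For $f=\mathcal Bu$ we write $y_{kh}(u)$. Its value at $t^j$ is its value on the interval $I_m$ containing $t^j$. The discrete control problem is

$$\min\ \mathcal J_\beta(y_{kh}(u),u),\qquad u\in U_{ad}. \tag{4.6}$$

This is (3.1) with $G$ replaced by $G_{kh}u:=\mathcal Cy_{kh}(u)$. Its solution is $\bar u_{kh}$, and $\bar y_{kh}=y_{kh}(\bar u_{kh})$.

We turn to stability. For $\psi\in X_k$ put $|||\psi|||:=\|\psi\|_I+h\|\nabla\psi\|_I$.

**Lemma 4.1.** *(a) The solution of (4.5) satisfies $\|Dy_{kh}\|_I^2+\|A_hy_{kh}\|_I^2\le\|f\|_I^2$.*

*(b) If $z\in X_{kh}$ and $|B(\phi,z)|\le L\|\phi\|_I$ for all $\phi\in X_{kh}$, then*

$$\|D^*z\|_I\le L,\qquad |B(\psi,z)|\le CL\,|||\psi|||,\quad\forall\psi\in X_k .$$

*Proof.* By (4.5), $\|Dy_{kh}+A_hy_{kh}\|_I\le\|f\|_I$. The cross term $(Dy_{kh},A_hy_{kh})_I=(\nabla Dy_{kh},\nabla y_{kh})_I$ is nonnegative by (4.4), which proves (a). In the same way $\|D^*z\|_I^2+\|A_hz\|_I^2\le L^2$. Finally,

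$$B(\psi,z)=(\psi,D^*z)_I+(R_h\psi,A_hz)_I,$$

and $\|R_h\psi\|_I\le C|||\psi|||$ by (4.3). $\square$

We also need a discrete form of (2.3).

**Lemma 4.2.** *For $\psi\in H^2(\Omega)$, $v\in V_h$ and $h\le\rho\le\rho_0$,*

$$|(\psi-v)(x^0)|\le C\rho^{-n/2}\|\psi-v\|_{K_\rho}+C\rho^{2-n/2}\big(\|\nabla^2\psi\|+\|A_hv\|\big).$$

*Proof.* Let $\tilde v\in H^1_0(\Omega)$ solve $-\Delta\tilde v=A_hv$. Then $v=R_h\tilde v$ and $\|\tilde v\|_{H^2(\Omega)}\le C\|A_hv\|$, so $\|\tilde v-v\|\le Ch^2\|A_hv\|$. Inequality (2.3) on $\tau_0$ gives $|(\tilde v-v)(x^0)|\le Ch^{2-n/2}\|A_hv\|$. Now apply (2.3) on $K_\rho$ to $\psi-\tilde v$ and use $h\le\rho$. $\square$

## 5. Error estimates for the control problem

Put

$$\varepsilon:=k^{1/2}+h\le\rho_0,\qquad \ell:=1+|\ln h|.$$

Let $y$ and $y_{kh}$ solve (2.1) and (4.5). On each $I_m$, let $\pi_ky$ be the time average of $y$ and let $y^-=y(t_m)$. Define

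$$\chi=\pi_h\pi_ky\in X_{kh},\qquad\eta=\pi_ky-\chi,\qquad\zeta=y^--\pi_ky .$$

Averaging (2.1) over $I_m$ gives $Dy^--\Delta\pi_ky=\pi_kf$. Testing with $\phi\in X_{kh}$ and comparing with (4.5), we obtain the error equation

$$B(y_{kh}-\chi,\phi)=B(\eta,\phi)+(\zeta,D^*\phi)_I,\qquad\forall\phi\in X_{kh}. \tag{5.1}$$

On each element $\tau$, both $\|\zeta\|_{I\times\tau}$ and $\|y-\pi_ky\|_{I\times\tau}$ are at most $k\|\partial_ty\|_{I\times\tau}$. Together with (4.1), this gives

$$\|\eta\|_{I\times\tau}+h\|\nabla\eta\|_{I\times\tau}+\|\zeta\|_{I\times\tau}+\|y-\chi\|_{I\times\tau}\le C\varepsilon^2\|F\|_{I\times\tau}. \tag{5.2}$$

We begin with the estimates that hold for every source.

**Lemma 5.1.** *For every $f\in L^2(I\times\Omega)$,*

$$\|y-y_{kh}\|_I\le C\varepsilon^2\|f\|_I, \tag{5.3}$$

$$\sup_{0<t\le T}\|(y-y_{kh})(t)\|\le C\varepsilon\|f\|_I, \tag{5.4}$$

$$\|(y-y_{kh})(\cdot,x^0)\|_{L^2(I)}\le C\varepsilon^{2-n/2}\|f\|_I. \tag{5.5}$$

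*Proof.* Let $z\in X_{kh}$ solve $B(\phi,z)=(\phi,y_{kh}-\chi)_I$ for all $\phi\in X_{kh}$. By (5.1) and Lemma 4.1(b),

$$\|y_{kh}-\chi\|_I^2=B(\eta,z)+(\zeta,D^*z)_I\le C\big(|||\eta|||+\|\zeta\|_I\big)\|y_{kh}-\chi\|_I.$$

So (5.3) follows from (5.2) and (2.2).

Next let $v=y^--y_{kh}$. Then $\|v\|_I\le C\varepsilon^2\|f\|_I$ by (5.3) and $\|y-y^-\|_I\le k\|\partial_ty\|_I$. Also $\|Dv\|_I\le C\|f\|_I$, by $Dy^-=\pi_k\partial_ty$ and Lemma 4.1(a). Hence $\max_m\|v_m\|\le C\varepsilon\|f\|_I$ by (4.4). Since $\|y(t)-y^-(t)\|\le k^{1/2}\|\partial_ty\|_I$, we obtain (5.4).

For (5.5), apply Lemma 4.2 with $\rho=\varepsilon$ to $y(t)-y_{kh}(t)$ and take the $L^2(I)$ norm. Then use (5.3), (2.2) and Lemma 4.1(a). $\square$

Lemmas 3.1 and 5.1 already prove the main result when $n=2$ or $\beta=2$. For the remaining case let $n=3$ and

$$\sigma(x):=(|x-x^0|^2+h^2)^{1/2},\qquad w:=\sigma^{3/2}.$$

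We have $\sigma\ge h$, $|\nabla\sigma|\le1$ and $|\nabla^2\sigma|\le C/\sigma$. It follows that $\max_\tau\sigma\le2\min_\tau\sigma$ on each element, so powers of $\sigma$ can be moved in and out of elementwise norms.

For $a\in\{1,\frac32\}$ and $v\in V_h$ put $Q_av=\sigma^av-\pi_h(\sigma^av)$. Since $\nabla^2v=0$ on $\tau$, (4.1) and (4.2) give the superapproximation estimate

$$\|Q_av\|_\tau+h\|\nabla Q_av\|_\tau\le Ch^2\big(\|\sigma^{a-2}v\|_\tau+\|\sigma^{a-1}\nabla v\|_\tau\big)\le Ch\|\sigma^{a-1}v\|_\tau. \tag{5.6}$$

The next result is a weighted form of Lemma 4.1(b) for a point source.

**Proposition 5.1.** *Let $n=3$ and $\|r\|_{L^2(I)}=1$, and let $z\in X_{kh}$ solve*

$$B(\phi,z)=\int_Ir(t)\phi(t,x^0)\,dt,\qquad\forall\phi\in X_{kh}. \tag{5.7}$$

*Then*

$$\|wD^*z\|_I\le C\ell^{1/2},\qquad|B(w\psi,z)|\le C\ell^{1/2}|||\psi|||,\quad\forall\psi\in X_k .$$

*Proof.* Put

$$Z=\|\sigma^{-1/2}z\|_I,\qquad E=1+Z+\|\sigma^{1/2}\nabla z\|_I+h\|\sigma^{1/2}D^*z\|_I.$$

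*Step 1. We show that $Z\le C\ell^{1/2}$.* Let $h\le\rho\le\rho_0$, and let $v\in X_{kh}$ solve (4.5) with right-hand side $g=z\mathbf 1_{K_\rho}$. Hölder's inequality, the embedding $H_0^1(\Omega)\subset L^6(\Omega)$ and (4.4) give

$$\|v\|_{I\times K_\rho}\le C\rho\|\nabla v\|_I,\qquad\|\nabla v\|_I^2\le B(v,v)\le\|g\|_I\|v\|_{I\times K_\rho}. \tag{5.8}$$

Thus $\|v\|_{I\times K_\rho}\le C\rho^2\|g\|_I$. By Lemma 4.2 with $\psi=0$ and Lemma 4.1(a),

$$\|g\|_I^2=B(v,z)\le\|v(\cdot,x^0)\|_{L^2(I)}\le C\rho^{1/2}\|g\|_I .$$

Hence $\|z\|^2_{I\times K_\rho}\le C\rho$. The domain is covered by $K_h$ and at most $C\ell$ shells $K_{2^jh}\setminus K_{2^{j-1}h}$ with $j\ge1$ and $2^jh\le\rho_0$. Each of these sets contributes at most $C$ to $Z^2$.

*Step 2. We prove both assertions with $E$ in place of $\ell^{1/2}$.* We first claim that

$$|B(\sigma^a\phi,z)|\le CE\|\sigma^{a-3/2}\phi\|_I,\qquad\forall\phi\in X_{kh},\quad a\in\{1,\tfrac32\}. \tag{5.9}$$

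Split $\sigma^a\phi=\pi_h(\sigma^a\phi)+Q_a\phi$. Since $h\le\sigma\le2h$ on $\tau_0$, (5.7) and (4.2) give

$$|B(\pi_h(\sigma^a\phi),z)|\le Ch^{a-3/2}\|\phi\|_{I\times\tau_0}\le C\|\sigma^{a-3/2}\phi\|_I.$$

By (5.6),

$$|B(Q_a\phi,z)|\le C\sum_\tau\|\sigma^{a-1}\phi\|_{I\times\tau}\big(h\|D^*z\|_{I\times\tau}+\|\nabla z\|_{I\times\tau}\big)\le CE\|\sigma^{a-3/2}\phi\|_I .$$

This proves (5.9).

Now we move the weight from the test function to $z$. Let $\hat z=\pi_h(wz)=wz-Q_{3/2}z\in X_{kh}$. The operator $D^*$ commutes with $\pi_h$ and with multiplication by $w$. So for $\psi\in X_k$, one integration by parts in space gives

$$B(w\psi,z)-B(\psi,\hat z)=(\psi,\,2\nabla w\cdot\nabla z+z\Delta w)_I+(\psi,Q_{3/2}D^*z)_I+(\nabla\psi,\nabla Q_{3/2}z)_I .$$

Here $|\nabla w|\le C\sigma^{1/2}$ and $|\Delta w|\le C\sigma^{-1/2}$. The two bounds in (5.6) give $\|\nabla Q_{3/2}z\|_I\le ChE$ and $\|Q_{3/2}D^*z\|_I\le CE$, respectively. Therefore

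$$|B(w\psi,z)-B(\psi,\hat z)|\le CE\,|||\psi|||,\qquad\forall\psi\in X_k. \tag{5.10}$$

By (5.9) with $a=\frac32$, (5.10) and (4.2), we have $|B(\phi,\hat z)|\le CE\|\phi\|_I$ for all $\phi\in X_{kh}$. So Lemma 4.1(b) applies to $\hat z$ with $L=CE$. Using $wD^*z=D^*\hat z+Q_{3/2}D^*z$ and (5.10) once more, we get

$$\|wD^*z\|_I\le CE,\qquad|B(w\psi,z)|\le CE\,|||\psi|||,\quad\forall\psi\in X_k. \tag{5.11}$$

*Step 3. We show that $E\le C(1+Z)$.* By (4.4), $(\sigma z,D^*z)_I\ge0$. Hence (5.9) with $a=1$ and $\phi=z$ yields

$$\|\sigma^{1/2}\nabla z\|_I^2\le B(\sigma z,z)-(z\nabla\sigma,\nabla z)_I\le CEZ .$$

By (5.7) and (4.2), Lemma 4.1(b) applies to $z$ with $L=Ch^{-3/2}$, so $\|D^*z\|_I\le Ch^{-3/2}$. Hölder's inequality and (5.11) then give

$$h\|\sigma^{1/2}D^*z\|_I\le h\|D^*z\|_I^{2/3}\|wD^*z\|_I^{1/3}\le CE^{1/3}.$$

Altogether $E\le1+Z+C(EZ)^{1/2}+CE^{1/3}$. Young's inequality and Step 1 give $E\le C(1+Z)\le C\ell^{1/2}$. Inserting this into (5.11) proves the proposition. $\square$

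We can now estimate the observation error for sources that vanish near $x^0$.

**Lemma 5.2.** *Let $n=3$ and $0<\delta\le\operatorname{dist}(x^0,\partial\Omega)$, and let $f\in L^2(I\times\Omega)$ vanish on $I\times K_\delta$. Then*

$$\|(y-y_{kh})(\cdot,x^0)\|_{L^2(I)}\le C\ell\,\varepsilon^2\delta^{-3/2}\|f\|_I ,$$

*with $C$ independent of $k$, $h$ and $\delta$.*

*Proof.* Let $r$ and $z$ be as in Proposition 5.1. Take $\phi=z$ in (5.1), and apply the proposition with $\psi=\eta/w$. By (5.2) and $h|\nabla(1/w)|\le C/w$,

$$\int_Ir\,(y_{kh}-\chi)(t,x^0)\,dt=B(\eta,z)+(\zeta,D^*z)_I\le C\ell^{1/2}\big(|||\eta/w|||+\|\zeta/w\|_I\big)\le C\ell^{1/2}\varepsilon^2\|F/w\|_I .$$

The supremum of the left side over $r$ is $\|(y_{kh}-\chi)(\cdot,x^0)\|_{L^2(I)}$. Moreover, (2.3) on $\tau_0$ and (5.2) give

$$\|(y-\chi)(\cdot,x^0)\|_{L^2(I)}\le Ch^{-3/2}\varepsilon^2\|F\|_{I\times\tau_0}\le C\varepsilon^2\|F/w\|_I .$$

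It remains to bound $\|F/w\|_I$. We use Lemma 2.1 inside $K_{\delta/2}$, and $\sigma\ge\delta/2$ with (2.2) outside. This gives

$$\|F/w\|_I^2\le C\delta^{-3}\|f\|_I^2\Big(1+\int_\Omega\sigma^{-3}dx\Big)\le C\ell\,\delta^{-3}\|f\|_I^2.\qquad\square$$

The main result follows.

**Theorem 5.1.** *In the setting of Sections 1 and 4, let $(\bar y,\bar u)$ and $(\bar y_{kh},\bar u_{kh})$ be the optimal pairs of (1.2) and (4.6). There is a constant $C$, independent of $h$ and of the time partition, such that*

$$\|\bar u-\bar u_{kh}\|_{U}+\|\bar y-\bar y_{kh}\|_I\le\begin{cases}C(k^{1/2}+h),& n=2\ \text{ or }\ \beta=2,\\[2pt] C(1+|\ln h|)^{1/2}(k^{1/2}+h),& n=3\ \text{ and }\ \beta<2.\end{cases}$$

*In particular, (1.3) holds for $k\le T/4$ and $h\le h_0$, for any fixed $h_0<1$.*

*Proof.* By (5.4) and (5.5),

$$\|G-G_{kh}\|\le C\big(\varepsilon+\sqrt{2-\beta}\;\varepsilon^{2-n/2}\big).$$

In particular the operators $G_{kh}$ are uniformly bounded. If $n=2$ or $\beta=2$, Lemma 3.1 with $K=\emptyset$ gives $\|\bar u-\bar u_{kh}\|_U\le C\varepsilon$.

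Let $n=3$ and $\beta<2$, and define $\delta$ by $\delta^{3/2}=\ell^{1/2}\varepsilon$. If $\delta>\min_i\operatorname{dist}(x^i,\partial\Omega)$, the control estimate holds because $U_{ad}$ is bounded. Otherwise let $K$ be the union of the balls of radius $\delta$ about the points $x^i$. By (5.4) and Lemma 5.2, the hypothesis of Lemma 3.1 holds with $\kappa=C(\varepsilon+\ell\varepsilon^2\delta^{-3/2})$. Hence

$$\|\bar u-\bar u_{kh}\|_U\le C\big(\varepsilon+\ell\varepsilon^2\delta^{-3/2}+\delta^{3/2}\big)\le C\ell^{1/2}\varepsilon .$$

In all cases, (2.2) and (5.3) give

$$\|\bar y-\bar y_{kh}\|_I\le\|y(\bar u-\bar u_{kh})\|_I+\|y(\bar u_{kh})-y_{kh}(\bar u_{kh})\|_I\le C\|\bar u-\bar u_{kh}\|_U+C\varepsilon^2.$$

Finally, $\ell^{1/2}\le C|\ln h|$ for $h\le h_0<1$, and $\ln(T/k)>1$ for $k\le T/4$. This yields (1.3). $\square$

The two closing remarks concern other control operators and are not needed for the theorem.

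**Remark 5.1.** For $n=2$ or $\beta=2$, the proof applies unchanged to every bounded linear $\mathcal B:U\to L^2(I\times\Omega)$. For $n=3$, split $f$ along the ball $K_h$ and the dyadic shells of Step 1. Applying (5.5) to the innermost piece and Lemma 5.2 to the others gives

$$\|(y-y_{kh})(\cdot,x^0)\|_{L^2(I)}\le C\ell^2\varepsilon^2\|f\|_{L^2(I,L^\infty(\Omega))}.$$

Suppose that $\mathcal B$ is bounded and also maps $U_{ad}$ into a bounded subset of $L^2(I,L^\infty(\Omega))$. Then (3.3) with $K=\emptyset$ gives $\|e\|_U^2\le C(\ell^4\varepsilon^4+\ell^2\varepsilon^2+\varepsilon\|e\|_U)$. Since $e$ is bounded, the control and state errors are at most $C\ell\varepsilon$. So (1.3) holds for these operators too.

**Remark 5.2.** For $n=3$, (1.3) cannot hold for every bounded $\mathcal B$. Take $\beta=N_1=1$, $u_b=-u_a=1$, and a sequence of discretizations with $h\to0$ and uniform steps $k\le h^2$. Given $f\in L^2(I\times\Omega)$, let $\mathcal Bu=(u,u_0)_Uf$, where $u_0$ is a constant function of norm one. Let $g,g_h\in L^2(I)$ be the values at $x^1$ of the solutions of (2.1) and (4.5).

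For a small target $d\in L^2(I)$ and $\alpha\in\{1,2\}$, the constraints are inactive. Thus $\bar u=c_\alpha u_0$ with $c_\alpha=(g,d)_{L^2(I)}/(\alpha+\|g\|_{L^2(I)}^2)$, and the same formula with $g_h$ gives $\bar u_{kh}$. Either $(g,d)_{L^2(I)}=0$ or $(g,d)_{L^2(I)}^{-1}=c_2^{-1}-c_1^{-1}$. In both cases (1.3) would imply $(g-g_h,d)_{L^2(I)}=O(h^{3/4})$. If this held for all $f$ and $d$, the uniform boundedness principle would give

$$\|g-g_h\|_{L^2(I)}\le Ch^{3/4}\|f\|_I,\qquad\forall f\in L^2(I\times\Omega).$$

Now choose $f$ so that $y=t\,\varphi((x-x^1)/\rho)$, where $\rho=h^{5/4}$ and $\varphi$ is smooth, supported in the unit ball, with $\varphi(0)=1$. Then $g(t)=t$ and $\|f\|_I\le Ch^{-5/8}$, so the last display forces $g_h\to g$. But (4.2) and the argument of (5.8) give

$$\|g_h\|_{L^2(I)}\le Ch^{-1/2}\|\nabla y_{kh}\|_I\le Ch^{-1/2}\rho\|f\|_I\le Ch^{1/8},$$

which is a contradiction.
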